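# When is an M-estimator normal in high dimension? Smooth, strongly convex regression with an arbitrary design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear contrast of a regression M-estimator conditionally on the design matrix, with no assumption on that matrix or on its dimensions. We require a smooth convex loss that is either strongly convex or accompanied by a ridge penalty comparable to the Gram matrix. The responses are independent with stretched-exponential tails. They may be discrete, heteroskedastic or generated by a misspecified model, so ridge logistic regression is included.

We prove that every contrast is a fixed linear combination of at most $N$ of Huber's pseudo-observations, plus a remainder whose law is within $CN^{-\gamma}$ of a Gaussian on the least-squares scale. The constants do not depend on the design, the dimensions or the contrast.

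The first part can be omitted when no observation has a large *mean* influence. For strongly convex regression losses and for generalized linear models, this condition is necessary and sufficient for asymptotic normality that survives perturbation of one response. It can be certified from a single fit, and Huber's least-squares condition does not imply it.

Finally, consider unpenalized regression with an even loss, symmetric errors, leverages bounded away from one and a nondegenerate variance. If the mean influences are polynomially small, jackknife confidence intervals have at least their nominal asymptotic coverage.

## 1 Introduction

El Karoui and Purdom [15] showed that standard resampling methods give poor confidence intervals for a regression coefficient when the number of predictors $p$ is proportional to the sample size $n$. Their explanation, and most of their corrections, rely on a probabilistic model for the design matrix $X$. They point to this reliance as the main obstacle to a general-purpose method. Classical theory treats $X$ as given, but they had no central limit theorem for robust regression that is conditional on $X$ in this regime.

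For least squares the conditional theory is complete. A contrast is a weighted sum $\sum_i u_iy_i$ of independent responses. After the largest weights are set aside, the rest is nearly Gaussian. In particular, the contrast is asymptotically normal when $\max_i|u_i|/\|u\|\to0$, which is Huber's condition [16]. None of this involves $p/n$ or the origin of $X$.

For other losses the estimator is an implicit function of the responses, and in high dimension its nonlinear part need not be negligible. We show that, for smooth and strongly convex objectives, both least-squares statements nevertheless have counterparts that hold for every design.

**The setting: a given design.** The matrix $X\in\mathbb R^{n\times p}$, with rows $x_i^\top$, is deterministic, and $y_1,\dots,y_n$ are independent. For a convex function $\rho$ and a positive semidefinite matrix $\Omega$, possibly zero, $\hat\beta$ minimizes one of
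$$
\text{(R)}\quad \sum_i\rho(y_i-x_i^\top b)+\tfrac12b^\top\Omega b,
\qquad
\text{(G)}\quad \sum_i\{\rho(x_i^\top b)-y_ix_i^\top b\}+\tfrac12b^\top\Omega b .
$$
The first is regression M-estimation. The second fits a generalized linear model with canonical link.

**The goal: bounds free of the design.** We describe the law of $T=v^\top\hat\beta$ for deterministic $v$, with constants that depend on none of $X,n,p,v$. The direction $v$ may be chosen after seeing $X$, as in the counterexample of Bickel and Freedman [2].

### 1.1 Organization and main results

All results assume conditions A1–A3 of Section 1.4.

Section 2 states the main theorem: every contrast is nearly Gaussian once a bounded number of pseudo-observations is subtracted.

Section 3 shows that nothing needs to be subtracted when the *expected* influence vector has small entries. It also gives a converse, a certificate computed from one fit, and examples.

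Section 4 returns to resampling. For symmetric errors, and under the further conditions listed in the abstract, jackknife intervals are asymptotically valid. Proofs are in the Appendix.

### 1.2 Background: normal approximation in regression

The classical fixed-design results of Huber [16], Portnoy [22] and Mammen [21] impose conditions that force $p/n\to0$. The proportional regime has mostly been studied for random designs [1, 12, 13, 14], and so has resampling in that regime [8, 15, 19]. See also [20] for a recent central limit theorem for regularized M-estimators.

The closest work is that of Lei, Bickel and El Karoui [18]. They prove coordinatewise normality for a fixed design and a smooth, strongly convex loss. Their errors are smooth Lipschitz images of Gaussian variables, which excludes discrete and double exponential laws. Their design conditions control how a column of $X$ aligns with vectors derived from the fit that omits it, and they verify these conditions for realizations of random designs. Their conditions are sufficient only, and their theorem does not describe the law when the conditions fail. Theorem 1 below has no condition on the design or the contrast.

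### 1.3 Background: the tools

The use of second derivatives to prove normality is due to Chatterjee [6] and was applied to regression in [18]. Our Proposition S2 is a finite-difference argument in the spirit of his discrete method. The centered Neumann series in Proposition S1 comes from stochastic homogenization; see for instance [4]. Theorem 1 resembles the regularity lemmas for low-degree polynomials in [10], although its statement and proof are different.

### 1.4 Notation and standing assumptions

Put $\psi=\rho'$ and $\phi(x)=x-\psi(x)$. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. We assume that $\Sigma=X^\top X+\Omega$ is invertible and set $H=X\Sigma^{-1}X^\top$.

For some $q<1$, $K<\infty$ and $\alpha>0$ we assume the following.

* **A1.** $\rho$ is $C^5$, $0\le\psi'\le1$, and $|\psi''|,|\psi'''|,|\psi''''|\le K$.
* **A2.** Either $\psi'\ge1-q$, or $\|H\|\le q$.
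* **A3.** There are numbers $\mu_i$ with $P(|y_i-\mu_i|\ge x)\le2\exp\{-(x/K)^\alpha\}$ for all $x\ge0$.

An example of the first case of A2 is $\rho(x)=(1-q)x^2/2+q\log\cosh x$. The second case holds for $\Omega=\lambda I$ with $\lambda\ge(q^{-1}-1)\|X\|^2$. It allows $p>n$, losses with bounded $\psi$, and logistic regression. The $\mu_i$ are arbitrary.

Constants $C,\gamma>0$ depend only on $(q,K,\alpha)$ and may change from line to line.

Let $z=y-X\hat\beta$ in (R) and $z=X\hat\beta$ in (G). The *pseudo-observations* (see [17, Chapter 7]) are
$$
f=X\hat\beta+\psi(z)=y-\phi(z)\ \text{ in (R)},\qquad f=y+\phi(z)\ \text{ in (G)}.
$$
The estimating equations say that $\hat\beta=\Sigma^{-1}X^\top f$. Hence
$$
T=u^\top f,\qquad u=X\Sigma^{-1}v ,
$$
where $u$ is the vector of least-squares (or ridge) weights. We measure $T$ on the scale $\|u\|$.

With $B=\operatorname{diag}\phi'(z)$, the *influence vector* is
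$$
a=X\{X^\top\operatorname{diag}(\psi'(z))X+\Omega\}^{-1}v=(I-HB)^{-1}u. \tag{1}
$$
It is computable from the fit. The gradient of $T$ in $y$ is $g=(I-B)a$ in (R) and $g=a$ in (G).

Finally, $d_{\mathcal N}(\xi)$ is the Wasserstein-1 distance between the law of $\xi$ and the normal law, possibly degenerate, with the same mean and variance.

## 2 The law of a contrast

**Theorem 1.** *Assume A1–A3 and $\|u\|\le1$. Then $\operatorname{var}T\le C$. For every integer $N\ge1$ there are a deterministic set $S$ of at most $N$ observations and deterministic weights $c_i$, with $\sum c_i^2\le C$, such that*
$$
v^\top\hat\beta=\sum_{i\in S}c_if_i+\xi ,
$$
*where the remainder $\xi$ has the following properties.*

1. *$d_{\mathcal N}(\xi)\le CN^{-\gamma}$.*
2. *For every index set $I$ there is a variable $\tilde\xi$ with the law of $\xi$, independent of $(y_i)_{i\in I}$, such that $E|\xi-\tilde\xi|\le C|I|N^{-\gamma}$.*
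3. *If $\xi_1,\dots,\xi_k$ are the remainders of $k$ such contrasts, then 1 and 2 hold for $\sum_j\lambda_j\xi_j$ whenever $\sum_j|\lambda_j|\le1$.*

**Interpretation.** An M-estimator can depend on interactions among many responses. The theorem says that, to any fixed accuracy, its departure from normality passes through a bounded number of pseudo-observations. These are determined before the responses are drawn. For least squares $f=y$, and we recover the decomposition described in the Introduction.

**Consequence for the residuals.** Take (R) with $\Omega=0$ and $y=X\beta+\epsilon$, where by equivariance we may set $\beta=0$. Write $r=z$ for the residuals. The choice $v=x_i$ gives
$$
r_i+\sum_{j\in S}c_j\{\epsilon_j-r_j+\psi(r_j)\}=\epsilon_i-\xi . \tag{2}
$$
If $S=\{i\}$ and $c_i\neq1$, this reads
$$
r_i+\frac{c_i}{1-c_i}\,\psi(r_i)=\epsilon_i-\frac{\xi}{1-c_i}.
$$
That is the form of the relation between a residual, its error and a Gaussian term found for random designs in [14]. It is the relation used in [15] to explain the failure of the residual bootstrap. Equation (2) extends it to every design, at the price of coupling $r_i$ to boundedly many other observations.

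## 3 Asymptotic normality

The vector $a$ is random. Its entries could conceivably be large with random signs, or large at a random location, while all their means are small. The next theorem rules out both possibilities.

**Theorem 2.** *Assume A1–A3 and $\|u\|=1$.*

1. *$d_{\mathcal N}(T)\le C\|Ea\|_\infty^\gamma$.*
2. *For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $(\eta,q,K,\alpha)$, such that with probability at least $1-\eta$,*
$$
\|Ea\|_\infty+d_{\mathcal N}(T)\le C_\eta\|a\|_\infty^{\gamma}.
$$
3. *Along any sequence of problems with the same $(q,K,\alpha)$, conditions (a) and (b) below are equivalent and imply (c). In model (G), and in model (R) with $\psi'\ge1-q$, all three are equivalent.*

   *(a) $\|Ea\|_\infty\to0$.*

   *(b) $\|a\|_\infty\to0$ in probability.*

   *(c) $d_{\mathcal N}(T)\to0$, and this remains true whenever one response $y_{i_n}$ is replaced by $y_{i_n}+\zeta_n$, with $\zeta_n$ independent of $y$ and $|\zeta_n|\le1$.*

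Some stability requirement is needed in (c), because least squares with Gaussian errors is normal whatever the weights. Like Huber's condition, (a) asks that a deterministic linear image of $v$ have small entries. Part 2 makes $\|a\|_\infty$ a diagnostic: a single fit bounds the distance of the sampling law from normality.

**The variance.** Put $\sigma^2=\operatorname{var}T$. If $\sigma$ is bounded below, (a) gives $(T-ET)/\sigma\Rightarrow\mathcal N(0,1)$.

Such a lower bound holds in (R) with $\Omega=0$ when the $y_i$ have densities with Fisher information at most $I_0$. Indeed $u^\top g=1$, so $\|Eg\|\ge1$. Bessel's inequality for the $n$ score functions then gives $\sigma^2\ge\|Eg\|^2/I_0\ge1/I_0$.

### 3.1 The least-squares condition is not enough

One cannot replace $Ea$ by $u$ in Theorem 2.

**Proposition 1.** *Let $\rho$ be even and satisfy A1, with $\psi'\ge1-q$ and $\psi'$ strictly decreasing on $[0,\infty)$. Consider (R) with $\Omega=0$ and i.i.d. $\mathcal N(0,1)$ errors. There are designs with $p/n\to1/4$, and contrasts with $\|u\|_\infty/\|u\|\to0$, for which $v^\top(\hat\beta-\beta)/\|u\|$ has a non-normal limit.*

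### 3.2 Designs that satisfy the criterion

Because (a) concerns an expectation, symmetry is often enough to verify it.

**Proposition 2.** *Consider (R) with $\Omega=0$, $y=X\beta+\epsilon$ and A1–A3, and normalize so that $\|u\|=1$.*

1. *Let the columns of $X$ be any $p$ distinct effects (intercept, main effects or interactions) of a complete two-level factorial experiment with $n$ runs. If the errors are i.i.d., then $\|Ea\|_\infty\le Cn^{-1/2}$ for every coefficient.*
2. *Let $X$ be independent of $\epsilon$, with i.i.d. centered nonsingular Gaussian rows and $p\le n$. Fix the direction of $v$. With probability at least $1-Cp^{-1/2}$ over $X$, we have $\|E(a\mid X)\|_\infty\le p^{-1/8}$.*

The designs in part 1 involve no randomness, and $p/n$ is arbitrary. For our class of losses, part 2 gives the conditional central limit theorem anticipated in [15], including for double exponential errors.

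## 4 Resampling

**Implications for the residual bootstrap.** Bootstrap errors usually have a discrete law, and A3 allows this. Suppose the sampling problem and the bootstrap problem both satisfy A1–A3 and (a). Then both centered laws are asymptotically normal. The centered bootstrap law is therefore consistent in Wasserstein distance exactly when the two variances agree asymptotically. This is the reduction to variances on which [15] relies.

**The jackknife.** Let $T_{(i)}$ be the contrast computed without observation $i$, let $\bar T$ be the average of the $T_{(i)}$, and put
$$
\hat\sigma^2_{J}=\frac{n-1}{n}\sum_i(T_{(i)}-\bar T)^2 .
$$
For least squares with many covariates, estimators of this type are known to be conservative [5, 15]. For other losses, the Efron–Stein inequality [11] controls only an expectation, which is not enough for coverage.

**Theorem 3.** *Consider a sequence of problems (R) with $\Omega=0$, $\rho$ even and $\|u\|=1$. Let $y=X\beta+\epsilon$, where the $\epsilon_i$ are independent and symmetric but need not be identically distributed. Assume A1–A3 with $\mu=X\beta$ and fixed constants. Suppose that, for a fixed $\kappa>0$,*
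$$
\max_iH_{ii}\le1-\kappa,\qquad \sigma\ge\kappa,\qquad \|Ea\|_\infty\le n^{-\kappa}.
$$
*Then $\hat\sigma_J\ge\sigma-o_P(1)$. Moreover, for every $x>0$ and $Z\sim\mathcal N(0,1)$,*
$$
\liminf_{n\to\infty} P\big(|v^\top\hat\beta-v^\top\beta|\le x\hat\sigma_J\big)\ge P(|Z|\le x).
$$

## 5 Conclusion

For smooth, strongly convex M-estimation, the shape of the sampling law can be understood without a model for the design. Every contrast consists of a few pseudo-observations and a nearly Gaussian remainder. A quantity computed from the fit shows when the first part can be dropped. Under the conditions of Theorem 3 the jackknife then gives valid, though possibly wide, intervals.

The results have limits.

* They do not cover the $L_1$ or unsmoothed Huber loss, unpenalized losses with bounded $\psi$, or polynomial tails.
* The exponent $\gamma$ is not optimized, and the constants deteriorate as $q\to1$.
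* The normal approximation is centered at $ET$, which can differ from $v^\top\beta$ outside the setting of Theorem 3.
* We do not provide a consistent variance estimator for all designs.

---

# APPENDIX

## S1 Finite differences of the estimator

This section is deterministic, and its bounds hold at every $y\in\mathbb R^n$.

Write $\circ$ for the entrywise product and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Let $\operatorname{row}(U)$ and $\operatorname{col}(U)$ be the largest Euclidean norms of a row and of a column of $U$. Both are at most $\|U\|$. We use Schur's bound
$$
|W_{lj}|\le|U_{lj}||V_{lj}|\ \text{ for all } l,j\quad\Longrightarrow\quad\|W\|\le\operatorname{row}(U)\operatorname{col}(V). \tag{3}
$$
It follows from Cauchy–Schwarz applied to $\sum_{l,j}|x_lU_{lj}|\,|V_{lj}w_j|$.

For $L\ge1$, the symbol $C_L$ denotes a bound of the form $\exp\{C\log^2(eL)\}$. A *step vector* is a $t\in\mathbb R^n$ with $\|t\|_\infty\le L$. With $e_j$ the canonical basis vectors, put $\Delta_jF(y)=F(y+t_je_j)-F(y)$. Let $\nabla_tF$ be the matrix with these columns, regarded as a vector when $F$ is scalar.

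The estimating equations give
$$
z=Ay+H\phi(z),\qquad A=I-H\ \text{ in (R)},\qquad A=H\ \text{ in (G)}. \tag{4}
$$
Here $\|A\|,\|H\|\le1$, and A2 gives $\|H\|\sup\phi'\le q$. Thus $x\mapsto H\phi(x)$ is a $q$-contraction, and $z$ is $(1-q)^{-1}$-Lipschitz in $y$.

We work with all statistics $T_c=c^\top f$, $c\in\mathbb R^n$. Put $a_c=(I-HB)^{-1}c$, and define $g_c$ from $a_c$ as in Section 1.4. In S1 and S2 we take $\|c\|\le1$ and drop the subscript. Note that $\|a\|\le(1-q)^{-1}$.

For $h\in\mathbb R^n$ let
$$
R(h)=\phi(z(y+h))-\phi(z)-B\{z(y+h)-z\},\qquad |R_l(h)|\le K\{z_l(y+h)-z_l\}^2 .
$$
By (4), the increment of $\phi(z)$ equals $(I-BH)^{-1}\{BAh+R(h)\}$. Since $f=y\mp\phi(z)$ and $c\mp ABa=g$, we obtain the exact identity
$$
T(y+h)-T(y)=g^\top h\mp a^\top R(h), \tag{5}
$$
with the upper sign in (R).

### S1.1 First differences

A Lipschitz bound on $z$ controls each column of $\nabla_tz$, but does not prevent the columns from aligning. The next lemma does.

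**Lemma S1.** *Let $(h_j)$ be a finite family of vectors with $\|h_j\|\le L$, and let $\omega_j\ge0$. Suppose the matrix with columns $\omega_jh_j$ has norm at most $\Lambda$. Then the matrix with columns $\omega_j\{z(y+h_j)-z(y)\}$ has norm at most $C_L\Lambda$.*

*In particular $\|\nabla_tz\|\le C_L$. Also $\|\nabla_t\chi(z)\|\le C_L$ whenever $|\chi'|,|\chi''|\le C$.*

*Proof.* Let $\mathsf h$ have columns $h_j$, let $\omega=\operatorname{diag}(\omega_j)$, and define $\Phi(U)_{lj}=\phi(z_l+U_{lj})-\phi(z_l)$. Set
$$
U_0=0,\qquad U_{k+1}=A\mathsf h+H\Phi(U_k),\qquad V_k=U_{k+1}-U_k .
$$
By contraction, $\operatorname{col}(V_k)\le Lq^k$, and column $j$ of $U_k$ converges to $z(y+h_j)-z(y)$.

We have $V_{k+1}=H(BV_k+Y_k)$, where $|Y_k|\le K(|U_k|+|U_{k+1}|)\circ|V_k|$ entrywise. Put $s_k=\sum_{i\le k}\|V_i\omega\|$. By (3),
$$
\|V_{k+1}\omega\|\le q\|V_k\omega\|+2KLq^ks_k .
$$
Summing gives $(1-q)s_{k+1}\le\Lambda+2KL\sum_{i\le k}q^is_i$. By the discrete Gronwall inequality,
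$$
\sup_ks_k\le\frac{\Lambda}{1-q}\prod_{i\ge0}\Big(1+\frac{2KLq^i}{1-q}\Big)\le C_L\Lambda .
$$
For the last step, $O(\log eL)$ factors have $Lq^i\ge1$, each of them is at most $CL$, and the others have a bounded product.

Finally, with $U=\nabla_tz$, the matrix $\nabla_t\chi(z)-\operatorname{diag}(\chi'(z))U$ is entrywise at most $C\,U\circ U$ in absolute value. Apply (3). ∎

**Lemma S2.** *For every step vector $t$ and every $h\in\mathbb R^n$:*

1. *$\|\nabla_tT\|\le C_L$ and $\|\nabla_tT\|_\infty\le C_L\|a\|_\infty$;*
2. *$\|a(y+h)-a(y)\|\le C\|h\|\,\|a(y)\|_\infty$;*
3. *$\|\nabla_ta\|+\|\nabla_tg\|\le C_L\|a\|_\infty$.*

*Proof.* By (3) and Lemma S1, the matrix with columns $R(t_je_j)$ has norm at most $C_L$. Its columns have $\ell^1$ norm at most $C_L$. So part 1 follows from (5).

Since $a=c+HBa$,
$$
(1-q)\|a(y+h)-a(y)\|\le\|\{B(y+h)-B(y)\}a(y)\|, \tag{6}
$$
which gives part 2.

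For part 3, put $W=\nabla_ta$ and $Q=\nabla_t\phi'(z)$. Then
$$
W=H\nabla_t(Ba),\qquad\nabla_t(Ba)=BW+\operatorname{diag}(a)Q+Q\circ W .
$$
The last two terms have norm at most $\|Q\|\{\|a\|_\infty+\operatorname{col}(W)\}\le C_L\|a\|_\infty$, by (3) and part 2. Since $\|HB\|\le q$, this bounds $W$. It then bounds $\nabla_t(Ba)$, and hence $\nabla_tg$. ∎

### S1.2 Second differences

Let $t'$ be a second step vector, with differences $\Delta'_k$. The case $j=k$ is allowed below, and the two steps are then added.

**Lemma S3.** *The matrix $(\Delta_j\Delta'_kT)_{j,k}$ has operator norm at most $C_L\|a\|_\infty$ and Hilbert–Schmidt norm at most $C_L$. Moreover, for every unit vector $w$,*
$$
\sum_{l,j}\Big(\sum_kw_k\,\Delta_j\Delta'_kz_l\Big)^2\le C_L . \tag{7}
$$

*Proof.* Put
$$
U_{lj}=\Delta_jz_l,\quad V_{lk}=\Delta_k'z_l,\quad W_{ljk}=\Delta_j\Delta'_kz_l,\quad \tilde U=\nabla_t\phi'(z),\quad\tilde V=\nabla_{t'}\phi'(z).
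$$
The matrices $U,V,\tilde U,\tilde V$ have norm at most $C_L$. In scalar formulas we omit the indices. By (4), $W_{\cdot jk}=HD_{\cdot jk}$, where
$$
D=\phi(z+U+V+W)-\phi(z+U)-\phi(z+V)+\phi(z).
$$

*Step 1: slices of $W$.* We have $D=\vartheta W+O(|UV|)$, with $\vartheta$ in the range of $\phi'$. Hence $\sum_lW_{ljk}^2\le C\sum_lU_{lj}^2V_{lk}^2$. With $\Gamma=U^2V^2+W^2$, this gives
$$
\max_k\sum_{l,j}\Gamma_{ljk}\le C_L,\qquad\max_j\sum_{l,k}\Gamma_{ljk}\le C_L. \tag{8}
$$

*Step 2: an expansion.* Write
$$
D=\{\phi(z+U+V+W)-\phi(z+U+V)\}+\int_0^U\!\!\int_0^V\phi''(z+x+x')\,dx'\,dx .
$$
For $\chi=\phi'$ and $\chi=\phi''$, A1 gives
$$
\chi(z+x+x')=\chi(z+x)+\chi(z+x')-\chi(z)+O(|xx'|).
$$
Therefore $D=\phi'(z)W+P$, where
$$
P=\{U\tilde V+\tilde UV-\phi''(z)UV\}+\tilde UW+\tilde VW+O(\Gamma). \tag{9}
$$
We call the three terms in braces the product terms. By (5),
$$
\Delta_j\Delta'_kT=\mp\sum_la_lP_{ljk}.
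$$

*Step 3: proof of (7).* Let $W[w]_{lj}=\sum_kw_kW_{ljk}$ and $Y_{lj}=\sum_kw_k(P-\tilde UW)_{ljk}$. Then
$$
W[w]_{\cdot j}=H\big\{\operatorname{diag}(\phi'(z+U_{\cdot j}))\,W[w]_{\cdot j}+Y_{\cdot j}\big\},
$$
so $\|W[w]\|_{HS}\le\|Y\|_{HS}/(1-q)$.

A product term contributes to $Y$ a matrix such as $U_{lj}(\tilde Vw)_l$. Its Hilbert–Schmidt norm is at most $\operatorname{row}(U)\|\tilde V\|$.

For the remaining terms, Cauchy–Schwarz and (8) give
$$
\Big(\sum_k|w_k\tilde V_{lk}W_{ljk}|\Big)^2+\Big(\sum_k|w_k|\Gamma_{ljk}\Big)^2\le C_L\sum_kw_k^2\Gamma_{ljk}.
$$
Sum over $l,j$ and use (8) again. This proves (7). By symmetry, (7) also holds with $j$ and $k$ exchanged.

*Step 4: the operator norm.* For unit vectors $x,w$ we bound $\sum_{l,j,k}a_lx_jw_kP_{ljk}$ term by term.

* A product term gives an expression such as $\sum_la_l(Ux)_l(\tilde Vw)_l$, which is at most $C_L\|a\|_\infty$ in absolute value.
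* The term $\tilde UW$ gives at most $\|a\|_\infty\operatorname{col}(\tilde U)\|W[w]\|_{HS}\le C_L\|a\|_\infty$. The term $\tilde VW$ is symmetric.
* The remainder gives at most $C\|a\|_\infty\sum\Gamma_{ljk}(x_j^2+w_k^2)\le C_L\|a\|_\infty$.

*Step 5: the Hilbert–Schmidt norm.* A product term gives a matrix such as $U^\top\operatorname{diag}(a)\tilde V$, whose Hilbert–Schmidt norm is at most $C_L\|a\|$. Next, by (8),
$$
\sum_{j,k}\Big(\sum_la_l\tilde U_{lj}W_{ljk}\Big)^2\le C_L\sum_{j,l}a_l^2\tilde U_{lj}^2\le C_L,
$$
and the same holds for $\tilde VW$.

For the remainder put $\bar\Gamma_{jk}=\sum_l\Gamma_{ljk}$, so that
$$
\Big(\sum_l|a_l|\Gamma_{ljk}\Big)^2\le\bar\Gamma_{jk}\sum_la_l^2\Gamma_{ljk}.
$$
It suffices to show that $\sum_{j,k}\bar\Gamma_{jk}\Gamma_{ljk}\le C_L$ for each $l$.

By (8), $\bar\Gamma$ has row and column sums at most $C_L$. So the $\bar\Gamma$-weighted sums of $U_{lj}^2V_{lk}^2$, $U_{lj}^2$ and $V_{lk}^2$ are at most $C_L$. It remains to treat
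$$
U_{lj}+V_{lk}+W_{ljk}=z_l(y+h_{jk})-z_l(y),\qquad h_{jk}=t_je_j+t_k'e_k .
$$
For a unit vector $x$,
$$
\sum_{j,k}\bar\Gamma_{jk}(x^\top h_{jk})^2\le2L^2\sum_{j,k}\bar\Gamma_{jk}(x_j^2+x_k^2)\le C_L .
$$
Lemma S1, applied to the family $(h_{jk})$ with weights $\bar\Gamma_{jk}^{1/2}$, gives $\sum_{j,k}\bar\Gamma_{jk}\{z_l(y+h_{jk})-z_l(y)\}^2\le C_L$. ∎

## S2 Probabilistic estimates

### S2.1 Resampling with bounded steps

Let $y'$ be an independent copy of $y$, and let $y^{[j]}$ be $y$ with $y_j$ replaced by $y_j'$. For square-integrable $F,G$ define
$$
\mathcal E(F,G)=\tfrac12\sum_jE\big[\{F(y^{[j]})-F(y)\}\{G(y^{[j]})-G(y)\}\big].
$$
If $F_k,G_k$ are the Hoeffding components of order $k$, then $\mathcal E(F,G)=\sum_kk\,E[F_kG_k]$. In particular $\operatorname{var}F\le\mathcal E(F,F)$, which is the Efron–Stein inequality [11].

The largest step $\max_j|y_j'-y_j|$ may grow with $n$. To avoid this loss, we always move from the less extreme value to the more extreme one.

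Define the level of $y_j$ as $\ell_j=1+\lfloor|y_j-\mu_j|\rfloor$. For $m\ge1$, let $y^{(m)}$ be independent of $y$, with $y_j^{(m)}$ distributed as $y_j$ given $\ell_j=m$. If that event is null, take $y^{(m)}_j=\mu_j$. Put
$$
t^{(m)}_j=(y_j^{(m)}-y_j)\mathbf 1\{\ell_j\le m\},\qquad
\lambda_{jm}=P(\ell_j=m)\big(\mathbf 1\{\ell_j<m\}+\tfrac12\mathbf 1\{\ell_j=m\}\big).
$$
Then
$$
\|t^{(m)}\|_\infty\le2m,\qquad 0\le\lambda_{jm}\le\pi_m:=2\exp\{-((m-1)/K)^\alpha\}.
$$

The product inside $\mathcal E$ is symmetric in $(y_j,y'_j)$. Ordering the pair by level and conditioning on the larger level gives
$$
\mathcal E(F,G)=\sum_m\sum_jE[\lambda_{jm}\,\Delta_jF\,\Delta_jG], \tag{10}
$$
where the $m$-th term uses the steps $t^{(m)}$.

Since $\sum_m\pi_mC_{2m}\le C$, the constants of S1 can be summed over levels. We have
$$
\operatorname{var}F\le\sum_m\pi_mE\|\nabla_{t^{(m)}}F\|^2,\qquad
E(F-EF)^4\le C\sum_m\pi_mE\|\nabla_{t^{(m)}}F\|^4, \tag{11}
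$$
the second for bounded $F$.

The first inequality follows from (10). For the second, take $EF=0$ and call the sum on the right $\Xi$. The first inequality gives $(EF^2)^2\le C\Xi$. Applied to $F^2$, with $\Delta_j(F^2)=2F\Delta_jF+(\Delta_jF)^2$, it gives
$$
\operatorname{var}(F^2)\le C(\Xi\,EF^4)^{1/2}+2\Xi .
$$
Together these imply $EF^4\le C\Xi$.

### S2.2 From mean influence to realized influence

**Proposition S1.** *Let $\chi,\chi',\chi''$ be bounded by $C$, and put $\tilde B=\operatorname{diag}\chi(z)$. Let $\tilde H$ be deterministic, with $\|\tilde H\|\le1$ and $\|\tilde H\|\sup|\chi|\le q$. If $w=(I-\tilde H\tilde B)^{-1}c$ with $c$ deterministic and $\|c\|\le1$, then*
$$
(E\|w\|_\infty^2)^{1/2}\le C\|Ew\|_\infty^\gamma .
$$

*Proof.* Subtracting expectations in $w=c+\tilde H\tilde Bw$ gives
$$
w=Ew+\mathcal Tw,\qquad \mathcal Tx=\tilde H\{\tilde Bx-E(\tilde Bx)\}.
$$
The operator $\mathcal T$ has norm at most $q$ on $L^2(P;\mathbb R^n)$. Hence
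$$
w=\sum_{k\ge0}w_k,\qquad w_0=Ew,\qquad w_{k+1}=\mathcal Tw_k,\qquad(E\|w_k\|^2)^{1/2}\le Cq^k .
$$
Each $w_k$ is bounded, and it is centered for $k\ge1$. We show that $\varepsilon_k=(E\|w_k\|_4^4)^{1/4}$ grows at most geometrically.

For a matrix $W$ put
$$
\|W\|_{S_4}=\{\operatorname{tr}(WW^\top)^2\}^{1/4},\qquad\nu(W)=\Big(\sum_j\|W_{\cdot j}\|^4\Big)^{1/4}.
$$
Both $\nu(W)$ and $\nu(W^\top)$ are at most $\|W\|_{S_4}$. Also
$$
\|\operatorname{diag}(x)Q\|_{S_4}\le\|x\|_4\|Q\|,\qquad\|Q\circ W\|_{S_4}\le\|Q\|\,\nu(W). \tag{12}
$$
For the second bound, write $W=\hat W\operatorname{diag}(\|W_{\cdot j}\|)$ with $\operatorname{col}(\hat W)\le1$, and apply (3) to $Q\circ\hat W$.

Let $W_k=\nabla_tw_k$ and $Q=\nabla_t\chi(z)$, so that $\|Q\|\le C_L$. Expectations are constants, so $W_0=0$ and
$$
W_{k+1}=\tilde H\{\tilde BW_k+Q\circ W_k+\operatorname{diag}(w_k)Q\}.
$$
Column $j$ of $\tilde BW_k+Q\circ W_k$ is $\tilde B(y+t_je_j)$ times column $j$ of $W_k$. Therefore
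$$
\begin{aligned}
\nu(W_{k+1})&\le q\,\nu(W_k)+C_L\|w_k\|_4,\\
\|W_{k+1}\|_{S_4}&\le q\|W_k\|_{S_4}+C_L\nu(W_k)+C_L\|w_k\|_4 .
\end{aligned}
$$
It follows that $\|W_{k+1}\|_{S_4}\le C_L\sum_{i\le k}\|w_i\|_4$, uniformly in $k$.

Apply the second inequality of (11) to each coordinate of $w_{k+1}$ and sum over the coordinates. This gives $\varepsilon_{k+1}\le C\sum_{i\le k}\varepsilon_i$. Hence $\varepsilon_k\le\Lambda^k\varepsilon_0$ for a constant $\Lambda$.

Choose $\theta\in(0,1)$ with $\Lambda^\theta q^{1-\theta}<1$. Then
$$
(E\|w\|_\infty^2)^{1/2}\le\sum_k\min(\Lambda^k\varepsilon_0,Cq^k)\le\sum_k(\Lambda^k\varepsilon_0)^\theta(Cq^k)^{1-\theta}\le C\varepsilon_0^\theta .
$$
Finally, $\varepsilon_0=\|Ew\|_4\le C\|Ew\|_\infty^{1/2}$. ∎

### S2.3 Normal approximation

**Proposition S2.** *Let $\delta=(E\|a\|_\infty^2)^{1/2}$ and $\sigma^2=\operatorname{var}T$. Then $\sigma\le C$ and $d_{\mathcal N}(T)\le C\delta^{1/4}$. If $\sigma>0$, then also*
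$$
d_{\mathcal N}(T)\le C\sigma^{-2}\delta\log(e+1/\delta). \tag{13}
$$

*Proof.* The bound on $\sigma$ follows from (11) and Lemma S2. Since $d_{\mathcal N}(T)\le2\sigma$, inequality (13) gives $d_{\mathcal N}(T)^3\le C\delta\log(e+1/\delta)$. As $\delta\le C$, it suffices to prove (13).

*Step 1: a covariance identity.* For $s\in(0,1]$, let the random set $J$ contain each index independently with probability $s$. Let $y^s$ equal $y$ on $J$ and equal a further independent copy $y''$ off $J$. Thus $y^s$ has the law of $y$.

The operator $P_sF=E[F(y^s)\mid y]$ multiplies $F_k$ by $s^k$. Hence $\operatorname{cov}(T,G)=\int_0^1\mathcal E(P_sT,G)\,ds/s$. By (10),
$$
\operatorname{cov}(T,G)=\sum_m\int_0^1E\sum_{j\in J}\lambda_{jm}\,\Delta_jT(y^s)\,\Delta_jG(y)\,\frac{ds}s . \tag{14}
$$
Let $\Psi_{m,s}$ be the inner sum when $G=T$, and put $L=2m$.

The set $J$ is independent of $(y,t^{(m)})$. Given the latter, $\sum_{j\in J}\{\Delta_jT(y)\}^2$ therefore has mean at most $C_Ls$. Cauchy–Schwarz and Lemma S2 give
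$$
E|\Psi_{m,s}|\le\pi_mC_L\sqrt s,\qquad
E\sum_{j\in J}\lambda_{jm}|\Delta_jT(y^s)|\{\Delta_jT(y)\}^2\le\pi_mC_L\,\delta\sqrt s. \tag{15}
$$

*Step 2: concentration of $\Psi_{m,s}$.* Condition on $\mathcal F=(J,y'',y^{(m)})$, which is independent of $y$. We regard $\Psi=\Psi_{m,s}$ as a function of $y$ and bound $\|\nabla_{t'}\Psi\|$ for $\|t'\|_\infty\le L'$.

First hold $t=t^{(m)}$ and the $\lambda_{jm}$ at their values at $y$. Put $F=\nabla_tT(y)$ and $\tilde F=\nabla_tT(y^s)$. A step $t_k'$ in $y_k$ moves $y^s_k$ by $t'_k\mathbf 1\{k\in J\}$. The change in $\Psi$ is then
$$
\sum_{j\in J}\lambda_{jm}\big(\tilde F_j\,\Delta'_kF_j+F_j\,\Delta'_k\tilde F_j+\Delta'_kF_j\,\Delta'_k\tilde F_j\big).
$$
As a vector in $k$, this has norm at most
$$
\pi_m\big(\|\tilde F\|\,\|\nabla_{t'}F\|+\|F\|\,\|\nabla_{t'}\tilde F\|+\|\nabla_{t'}F\|\,\|\nabla_{t'}\tilde F\|_{HS}\big).
$$

Now account for the changes in $t_k$ and $\lambda_{km}$, which affect only the summand $j=k$. Put
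$$
F_k^*(x)=\sup_{|\tau|\le L+L'}|T(x+\tau e_k)-T(x)|.
$$
The correction is at most $8\pi_mF_k^*(y)F_k^*(y^s)$. Lemma S2 holds for all step vectors, so its first part applies to $F^*$.

Combining the two contributions with Lemmas S2 and S3,
$$
\|\nabla_{t'}\Psi\|\le\pi_mC_{L+L'}\big(\|a(y)\|_\infty+\|a(y^s)\|_\infty\big).
$$
Apply (11) conditionally on $\mathcal F$, and use $C_{L+L'}\le C_LC_{L'}$. We obtain
$$
\{E\operatorname{var}(\Psi_{m,s}\mid\mathcal F)\}^{1/2}\le\pi_mC_L\,\delta. \tag{16}
$$

*Step 3: Stein's method.* Let $T^\circ=T-ET$, and let $\chi$ have bounded first and second derivatives. Take $G=\chi(T^\circ)$ in (14), and use
$$
|\Delta_jG-\chi'(T^\circ)\Delta_jT|\le\|\chi''\|_\infty(\Delta_jT)^2 .
$$
Taking $G=T$ in (14) shows that $\sigma^2=\sum_m\int E\Psi_{m,s}\,ds/s$. By (15), (16) and the independence of $T^\circ$ and $\mathcal F$,
$$
|\operatorname{cov}(\chi'(T^\circ),\Psi_{m,s})|\le\|\chi'\|_\infty\,\pi_mC_L\min(\delta,\sqrt s).
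$$
Integrate in $s$ and sum in $m$, using (15) for the Taylor remainder. This gives
$$
|E[T^\circ\chi(T^\circ)]-\sigma^2E\chi'(T^\circ)|\le C\delta\log(e+1/\delta)\,(\|\chi'\|_\infty+\|\chi''\|_\infty).
$$

The Wasserstein distance of a variable $Y$ from $\mathcal N(0,1)$ is at most $\sup|E[Y\varphi(Y)-\varphi'(Y)]|$, taken over $\varphi$ with $\|\varphi'\|_\infty\le1$ and $\|\varphi''\|_\infty\le2$ [7, Lemma 2.4]. Take $Y=T^\circ/\sigma$ and $\chi(x)=\varphi(x/\sigma)$. Since $\sigma\le C$, (13) follows. ∎

## S3 The decomposition (proof of Theorem 1)

The variance bound is part of Proposition S2.

Let $M=E(I-HB)^{-1}$, so that $Ea_c=Mc$ for every deterministic $c$, and $\|M\|\le(1-q)^{-1}$. If $w=(I-HB)x$, then
$$
w^\top x\ge(1-q)\|x\|^2\ge\tfrac14(1-q)\|w\|^2 .
$$
Taking expectations gives
$$
w^\top Mw\ge\tfrac14(1-q)\|w\|^2\quad\text{for all } w. \tag{17}
$$
Consequently $\|I-\eta M\|<1$ for a small enough $\eta>0$.

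Fix $\theta>0$. Consider the map that sends $c$ to the coordinatewise soft-thresholding of $c+\eta M(u-c)$ at level $\eta\theta$. Soft-thresholding is 1-Lipschitz, so this map is a contraction. Its fixed point $c$ satisfies
$$
\|M(u-c)\|_\infty\le\theta,\qquad\{M(u-c)\}_i=\theta\operatorname{sign}(c_i)\ \text{ for } i\in S:=\operatorname{supp}c .
$$
In particular $c^\top Mc\le c^\top Mu$, and (17) gives $\|c\|\le C$. Moreover,
$$
|S|\theta^2\le\|M(u-c)\|^2\le C_0
$$
for a constant $C_0$. Choosing $\theta=(C_0/N)^{1/2}$ gives $|S|\le N$.

Put $\xi=T_{u-c}$. Its influence vector $a_{u-c}$ has mean bounded by $\theta$ in each coordinate. After rescaling by a constant, Proposition S1 with $\tilde H=H$ and $\chi=\phi'$ gives
$$
(E\|a_{u-c}\|^2_\infty)^{1/2}\le CN^{-\gamma}.
$$
Proposition S2 now gives part 1.

For part 2, let $h=y'-y$ on $I$ and $h=0$ elsewhere, and put $\tilde\xi=T_{u-c}(y+h)$. This variable has the law of $\xi$ and is independent of $(y_i)_{i\in I}$. By (5),
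$$
|\tilde\xi-\xi|\le\|a_{u-c}\|_\infty(\|h\|_1+C\|h\|^2).
$$
Cauchy–Schwarz and A3 give the claim.

Part 3 holds because $T_c$ and $Mc$ are linear in $c$. ∎

## S4 The criterion (proof of Theorem 2)

**Part 1** follows from Propositions S1 and S2.

**Part 2.** We show that the order of magnitude of $\|a\|_4$ is concentrated.

Let $W=\nabla_ta$. Lemma S2 gives $\|W\|\le C_L\|a\|_4$. By (6) and (12), $\nu(W)\le C_L\|a\|_4$. Expanding the fourth power,
$$
\Big|\Delta_j\|a\|_4^4-4\sum_la_l^3W_{lj}\Big|\le C\big(\|a\|_\infty^2+\|W_{\cdot j}\|^2\big)\|W_{\cdot j}\|^2 .
$$
Since $\|a\|_6\le\|a\|_4$, it follows that $\big\|\nabla_t\|a\|_4^4\big\|\le C_L\|a\|_4^4$.

By part 2 of Lemma S2, one step changes $\|a\|_4$ by a factor between $(CL)^{-1}$ and $CL$. Hence, for $Y=\|a\|_4^\theta$ with $\theta\in(0,1]$,
$$
\|\nabla_t\log Y\|\le C_L,\qquad\|\nabla_tY\|\le C_L\,\theta Y .
$$
By (11), $\operatorname{var}(\log Y)\le C$ and $\operatorname{var}Y\le C\theta^2EY^2$.

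Fix $\theta$ so small that $\operatorname{var}Y\le(EY)^2/16$. Chebyshev's inequality shows that any median of $Y$ is at least $EY/2$. A median of $\log Y$ lies within one standard deviation of its mean. Chebyshev's inequality for $\log Y$ therefore gives $EY\le C_\eta Y$ with probability at least $1-\eta$.

On that event, since $\|a\|\le C$,
$$
\delta^2\le C\,EY\le C_\eta\|a\|_\infty^{\theta/2}.
$$
We conclude from $\|Ea\|_\infty\le\delta$ and Proposition S2.

**Part 3.** Proposition S1 gives (a)⇒(b), and boundedness of $a$ gives (b)⇒(a).

By Lemma S2, the perturbation in (c) multiplies $\|a\|_\infty$ by at most $C$. It also preserves A3, with a larger $K$. Proposition S2 therefore gives (b)⇒(c).

Now assume (c). We first show that $\|Eg\|_\infty\to0$. Suppose instead that $|Eg_{i_n}|$ is bounded below along a subsequence. By (5),
$$
|ET(y+\tau e_{i_n})-ET(y)-\tau Eg_{i_n}|\le C\tau^2 .
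$$
So for a small fixed $\tau>0$, the difference of the two means is bounded and bounded away from zero.

Apply (c) with $\zeta_n=0$ and with $\zeta_n=\tau$. Along a further subsequence the two laws, both shifted by $-ET(y)$, converge to normal laws with different means.

Next let $\zeta_n$ be uniform on $\{0,\tau\}$. The limit is the equal mixture of those two normal laws, and this mixture is not normal. That contradicts (c).

In (G) we have $g=a$, so (a) follows.

In (R) with $\psi'\ge1-q$, put $\chi=1-(1-q)/\psi'$, which takes values in $[0,q]$. With $\tilde B=\operatorname{diag}\chi(z)$ we have $(1-q)a=(I-\tilde B)g$. Also $a=u+H(a-g)$, that is, $(I-H)a=u-Hg$. Eliminating $a$ gives
$$
g=(1-q)(I-qH)^{-1}u+\tilde H\tilde Bg,\qquad\tilde H=(I-qH)^{-1}(I-H).
$$
Here $\|\tilde H\|\le1$, and the first term has norm at most 1. Proposition S1 gives $E\|g\|_\infty^2\to0$. Since $\|a\|_\infty\le\|g\|_\infty/(1-q)$, (b) follows. ∎

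## S5 The jackknife (proof of Theorem 3)

In this section constants may also depend on $\kappa$. By equivariance take $\beta=0$. Then $T$ and $z$ are odd functions of $y$, so they have mean zero. By Proposition S1, $\delta\le Cn^{-\gamma\kappa}$. By Proposition S2, $T/\sigma\Rightarrow\mathcal N(0,1)$. It remains to prove $\hat\sigma_J\ge\sigma-o_P(1)$.

*Step 1: truncation.* Replace $y_i$ by $y_i\mathbf 1\{|y_i|\le L_0\}$, with $L_0=1+K(\log n)^{2/\alpha}$. The data are unchanged outside an event of probability at most $2ne^{-\log^2n}$. Since $T$ is Lipschitz and $a$ is bounded, $\sigma^2$ and $\delta^2$ change by $o(n^{-k})$ for every $k$. Symmetry is preserved, so we may assume $\|y\|_\infty\le L_0$.

*Step 2: deletion is a step.* Let $b_i=\partial z_i/\partial y_i$. By the Sherman–Morrison formula,
$$
b_i=\Big[1+\psi'(z_i)\,x_i^\top\Big\{\sum_{j\ne i}\psi'(z_j)x_jx_j^\top\Big\}^{-1}x_i\Big]^{-1}\ge\Big\{1+\frac1{(1-q)\kappa}\Big\}^{-1}.
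$$
So $\tau\mapsto z_i(y+\tau e_i)$ has a unique zero $\tau_i(y)$, and $|\tau_i|\le C|z_i|$.

Since $\psi(0)=0$, the fit at $y^i:=y+\tau_ie_i$ is the fit without observation $i$. Thus
$$
F_i:=T_{(i)}-T=T(y^i)-T(y).
$$

We use the following concentration bound [3, Theorem 6.7]. If a function $G$ of independent variables satisfies $\sum_j(G-\inf_{y_j}G)^2\le V$ almost surely, then $P(G-EG>x)\le e^{-x^2/(2V)}$.

By Lemma S1 this applies to $\pm z_i$ with $V=C_{2L_0}$. Hence there is $L\ge2L_0$, with $\log L=O((\log\log n)^2)$, such that
$$
P(\max_i|\tau_i|>L)\le 2ne^{-\log^2n}.
$$
For this $L$ we have $C_L=n^{o(1)}$.

*Step 3: differences of $F$.* We claim that, if $\max_i|\tau_i|\le L$ and $\|t\|_\infty\le L$, then
$$
\|\nabla_tF\|\le C_L\|a\|_\infty. \tag{18}
$$
Put $y^{ik}=y^i+t_ke_k$. Because $T_{(i)}$ does not depend on $y_i$,
$$
\Delta_kF_i=\{T(y^{ik})-T(y^i)-T(y+t_ke_k)+T(y)\}+F_i(y^{ik}).
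$$
Lemma S3, with step vectors $(\tau_i)$ and $t$, bounds the matrix in braces by $C_L\|a\|_\infty$.

For the last term, note that $z_i=y_i-T_{He_i}$. Applying (5) to $T$ and to $T_{He_i}$ at any point $x$ gives
$$
F_i(x)=\tau_ig_i+O(\|a\|_\infty\tau_i^2),\qquad0=z_i+\tau_ib_i+O(\tau_i^2),
$$
with all quantities evaluated at $x$. Hence, with $\omega_i=g_i/b_i$,
$$
F_i(x)=-\omega_i(x)z_i(x)+O\big(\|a(x)\|_\infty z_i(x)^2\big).
$$

Let $Y_{ik}=z_i(y^{ik})$. Since $z_i(y^i)=0$, this is $\Delta_kz_i(y)$ plus a second difference of $z_i$ in the directions $i$ and $k$. Lemma S1, together with the terms $l=j$ of (7), gives $\|Y\|\le C_L$. By part 2 of Lemma S2,
$$
F_i(y^{ik})=-\omega_i(y^i)Y_{ik}-\{\omega_i(y^{ik})-\omega_i(y^i)\}Y_{ik}+O(C_L\|a\|_\infty Y_{ik}^2),
$$
and $|\omega_i(y^i)|\le C_L\|a\|_\infty$.

We have $b_i=1-(g_{He_i})_i$. So part 3 of Lemma S2, applied at $y^i$, shows that each row of the matrix in braces has norm at most $C_L\|a\|_\infty$. Now (3) bounds the second and third terms, and (18) follows.

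*Step 4: conclusion.* Take $t=y'-y$. By convexity of the norm,
$$
\sum_k\big(\|F\|-\|F+\Delta_kF\|\big)_+^2\le\|\nabla_tF\|^2 .
$$
Let $\bar F=n^{-1/2}\sum_iF_i$. The Efron–Stein inequality, in the form $\operatorname{var}G\le\sum_kE\{G(y)-G(y^{[k]})\}_+^2$, gives
$$
\operatorname{var}\|F\|+\operatorname{var}\bar F\le2E\|\nabla_tF\|^2\le n^{o(1)}\delta^2+o(1)\to0 .
$$
The exceptional event of Step 2 contributes $o(1)$, because $F$ is polynomially bounded on $\{\|y\|_\infty\le L_0\}$.

By oddness $E\bar F=0$, so $\bar F=o_P(1)$. Since $T_{(i)}$ does not depend on $y_i$,
$$
E\|F\|^2\ge\sum_iE\operatorname{var}\big(T\mid (y_j)_{j\ne i}\big)\ge\sigma^2 .
$$
Hence $\|F\|\ge\sigma-o_P(1)$. Finally, $\hat\sigma_J^2=(1-1/n)(\|F\|^2-\bar F^2)$. ∎

## S6 The examples

### S6.1 Proof of Proposition 1

Take $n=4m+1$ and parameters $\theta_1,\theta_2,\nu_1,\dots,\nu_m$, with true value zero. The observations are:

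* $2m$ observations with mean $\theta_1/\sqrt{2m}$;
* for each $j\le m$, a pair with means $\nu_j\pm\theta_2/\sqrt{2m}$;
* one observation with mean $\theta_1-\theta_2$ and error $\epsilon_0$.

Consider the contrast $\theta_1+\theta_2$. Its least-squares weights are $\pm(2m)^{-1/2}$ on the first $4m$ observations and zero on the last. Thus $\|u\|^2=2$ and $\|u\|_\infty\to0$.

Since $\rho$ is even and convex, minimizing over $\nu_j$ leaves $2\rho(\eta_j-\theta_2/\sqrt{2m})$. Here $\eta_j\sim\mathcal N(0,1/2)$ is half the difference of the pair's errors.

For standard normal $Z$, put $k_1=E\psi'(Z)$ and $k_2=E\psi'(Z/\sqrt2)$. Then $k_1<k_2$. By Taylor expansion and the central limit theorem, the profiled objective converges in finite-dimensional distributions, up to an additive term free of $\theta$, to
$$
\tfrac12k_1(\theta_1-Z_1)^2+\tfrac12k_2(\theta_2-Z_2)^2+\rho(\epsilon_0-\theta_1+\theta_2),
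$$
where $Z_1,Z_2,\epsilon_0$ are independent centered normal variables.

Minimizers of convex processes converge in law when the finite-dimensional limit has a unique minimizer [9]. The limit of the contrast is therefore
$$
Z_1+Z_2+(k_1^{-1}-k_2^{-1})\psi(r),\qquad\text{where }\ r+(k_1^{-1}+k_2^{-1})\psi(r)=Y:=\epsilon_0-Z_1+Z_2 .
$$

Regressing $Z_1+Z_2$ on $Y$ writes this limit as $Z'+h(Y)$, with $Z'$ normal and independent of $Y$. The function $h$ is $C^1$. It is not affine, because $\psi$ is not affine.

Suppose the limit were normal. By Cramér's decomposition theorem, $h(Y)$ would be normal, and it is not constant. Its density would be bounded, so $h$ could have no critical point. Thus $h$ would be a monotone map between two normal laws, and hence affine. This is a contradiction. ∎

### S6.2 Proof of Proposition 2

When $\Omega=0$, equation (4) reads $z=(I-H)\epsilon+H\phi(z)$. So $M=E(I-HB)^{-1}$ depends only on $H$ and the law of $\epsilon$.

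*Part 1.* Index the runs by the group $\{\pm1\}^k$. The columns of $X$ are characters of this group, so $H$ commutes with every translation. The law of $\epsilon$ is translation invariant, so $M$ commutes with translations as well. Each character is therefore an eigenvector of $M$.

For a single coefficient, $u$ is a character divided by $\sqrt n$. Hence $\|Mu\|_\infty\le\|M\|\,n^{-1/2}$.

*Part 2.* The law of $X$ is invariant under left multiplication by orthogonal matrices. Given $H$, the normalized vector $u$ is therefore uniform on the unit sphere of the range of $H$. Thus
$$
E\big(\|Mu\|_4^4\mid H\big)\le\frac3{p^2}\sum_i\|HM^\top e_i\|^4\le\frac{3\|M\|^2\,\|MH\|_{HS}^2}{p^2}\le\frac Cp .
$$
Markov's inequality completes the proof. ∎
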